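# Ergodicity of the adaptive multiple-try Metropolis algorithm with correlated candidates on unbounded spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive multiple-try Metropolis (aMTM) algorithm of Fontaine and Bédard was shown by its authors to be ergodic when the state and parameter spaces are compact. We prove ergodicity on $\mathbb R^d$, with parameter sets that may grow like a small power of time. The candidates may have any fixed Gaussian correlation structure, including the singular extremely antithetic and common random number structures. The target must be smooth and positive, with stretched-exponential or lighter tails, a moderately growing log-gradient, and connected level sets in the tails. Covariance updates, with or without scale adaptation, may use steps of order $n^{-\gamma}$ for any $\gamma\in(0,1]$. Robust updates need either $\gamma$ close to one or a pause in adaptation far in the tails. We obtain a total variation rate, a strong law with a rate and, when $\gamma>1/2$ and the covariances converge, a central limit theorem. A maximal inequality for adaptive reversible chains replaces the usual drift condition.

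**Keywords:** adaptive MCMC, antithetic candidates, compact coverage, ergodicity, limit theorem, resolvent.

## 1. Introduction

Markov chain Monte Carlo (MCMC) methods estimate an integral $\pi(f)$ by averaging $f$ along a simulated path $(X_n)_{n\ge0}$. Two properties justify this practice: ergodicity,
$$\|\mathbb P(X_N\in\cdot)-\pi\|_{\rm TV}\to0,$$
and the law of large numbers, $N^{-1}\sum_{n<N}f(X_n)\to\pi(f)$. Either can fail when the sampler tunes itself from its own past.

The aMTM algorithm of Fontaine and Bédard (2022) is such a sampler. It draws $K$ Gaussian candidates at each iteration, as in the multiple-try Metropolis (MTM) algorithm of Liu, Liang and Wong (2000), and learns their $K$ covariance matrices along the way. Its ergodicity theorem assumes compact state and parameter spaces, and correlated candidates require further case-by-case verification. The authors leave open the extension to unbounded spaces through growing compact sets, along with the strong law and the central limit theorem in that setting (their Sections 4.2.1 and 4.3).

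The usual route to such results is a drift inequality shared by all transitions, and two features of the MTM obstruct it. First, a shadow point in the tails can be much better than the proposal, which depresses acceptance (Gagnon, Maire and Zanella, 2023). Second, when the correlation structure is singular, the sensitivity of the transition to its parameters involves $\nabla\log\pi$, which is typically unbounded.

**Related work.** For a single candidate, Andrieu and Moulines (2006) and Saksman and Vihola (2010) treat unbounded spaces through geometric drift. They verify it for super-exponential targets with regular contours. Atchadé and Fort (2010) use polynomial drift over a compact parameter set. Craiu et al. (2015), and Yang et al. (2019) for component-wise MTM, bound the jumps and use a fixed kernel outside a compact set. Chotard (2026) assumes that the states and parameters are bounded in probability. Caprio, Power and Wang (2025) give convergence bounds for non-adaptive MTM with independent candidates. None of these results covers the aMTM with correlated candidates on $\mathbb R^d$.

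**Principal contributions.** Theorems 4.1 and 4.2 establish ergodicity and limit theorems under the target assumptions (T1)–(T3) and the adaptation assumptions (A1)–(A3). They hold for every Gaussian correlation structure and for both standard weight functions. Corollary 4.1 applies them to the three main update rules, with the restriction on robust updates noted in the abstract. The new step is Proposition 4.1, which uses reversibility to bound how far an adaptive chain can climb into the tails. Once the chain is confined, we follow the coupling argument of Roberts and Rosenthal (2007) and the Poisson equation method of Andrieu and Moulines (2006). As in Saksman and Vihola (2010), the constants are allowed to grow polynomially.

**Paper organization.** Sections 2 and 3 define the sampler. Section 4 states the results and Section 5 discusses their limits. The proofs are in Appendix A.

## 2. Background

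### 2.1. Multiple-try Metropolis

Let $\pi$ be a positive density on $\mathbb R^d$, and let $\theta=(\Sigma^{(1)},\dots,\Sigma^{(K)})$ be a tuple of positive definite matrices. We set $\|\theta\|=\sum_k\|\Sigma^{(k)}\|_F$. Write $S^{(k)}$ for the Cholesky factor of $\Sigma^{(k)}$; the symmetric square root may be used throughout instead. Write $q^{(k)}(\cdot|x)$ for the $\mathcal N(x,\Sigma^{(k)})$ density.

Fix a $K\times K$ correlation matrix $(r_{jk})$, possibly singular. Let $Z=(Z^{(1)},\dots,Z^{(K)})$ be centred Gaussian with $\operatorname{Cov}(Z^{(j)},Z^{(k)})=r_{jk}I_d$. Off-diagonal entries equal to $0$, $-1/(K-1)$ and $1$ give independent, extremely antithetic (Craiu and Lemieux, 2007) and common random number candidates, respectively. For each $k$, the residual $\xi=(Z^{(j)}-r_{jk}Z^{(k)})_{j\le K}$ is independent of $Z^{(k)}$. Denote its law by $\nu_k$.

The weights are
$$w^{(k)}(y|x)=\pi(y)^p\,q^{(k)}(y|x)^{-p'}$$
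for fixed real numbers $p,p'$. The pair $(1,0)$ gives weights proportional to the target, and $(1,1)$ gives importance weights.

Given $x$, $y$, $k$ and a residual $\xi$, the whole candidate set is recovered as
$$z^{(j)}=r_{jk}(S^{(k)})^{-1}(y-x)+\xi^{(j)},\qquad y^{(j)}=x+S^{(j)}z^{(j)}.\tag{2.1}$$
The probability of selecting $y=y^{(k)}$ from this set is
$$\omega^{(k)}(x,y,\xi)=\frac{w^{(k)}(y|x)}{\sum_jw^{(j)}(y^{(j)}|x)}.$$

An MTM iteration from $x$ draws the candidates $x+S^{(j)}Z^{(j)}$ and selects one, say $y=y^{(k)}$, in proportion to the weights. It then draws $\xi_*\sim\nu_k$, which determines the shadow sample through (2.1) with $x$ and $y$ exchanged. The move is accepted with probability
$$\alpha_{\rm MTM}=1\wedge\frac{\pi(y)\,\omega^{(k)}(y,x,\xi_*)}{\pi(x)\,\omega^{(k)}(x,y,\xi)}.$$
Accepted moves of the resulting transition $P_\theta$ have density
$$a_\theta(x,y)=\sum_kq^{(k)}(y|x)\,\mathbb E\Big[\omega^{(k)}(x,y,\xi)\wedge\frac{\pi(y)}{\pi(x)}\omega^{(k)}(y,x,\xi_*)\Big],\tag{2.2}$$
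where $\xi,\xi_*$ are independent with law $\nu_k$. In particular, $\pi(x)a_\theta(x,y)$ is symmetric.

### 2.2. Adaptive MCMC

Let $(\mathcal F_n)$ be a filtration to which $(X_n,\theta_n)$ is adapted, with $(X_0,\theta_0)$ deterministic. Iteration $n$ produces $X_n$ from $(X_{n-1},\theta_{n-1})$. It uses fresh random variables, namely $Z$, one $\xi_*$ for each $k$, and two uniforms. These are $\mathcal F_n$-measurable and independent of $\mathcal F_{n-1}$. Given $\mathcal F_{n-1}$, the law of $X_n$ is therefore $P_{\theta_{n-1}}(X_{n-1},\cdot)$.

## 3. Description of the algorithm

### 3.1. General algorithm

The aMTM algorithm alternates an MTM iteration with an update of $\theta_n$. Put $\rho_n=\|\theta_n-\theta_{n-1}\|$. We allow any update for which there are $A\ge1$, $\varepsilon>0$ and $\gamma\in(0,1]$ such that the following hold almost surely, with $\Lambda_n=A(n+1)^\varepsilon$.

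* **(A1)** The eigenvalues of every $\Sigma_n^{(k)}$ lie in $[\Lambda_n^{-1},\Lambda_n]$.
* **(A2)** $\rho_n\le\Lambda_nn^{-\gamma}(1+|X_n|^2)$.
* **(A3)** If $|X_i|>\Lambda_n$ for all $l<i\le n$, then $\rho_{l+1}+\dots+\rho_n\le\Lambda_n$.

Condition (A3) limits the adaptation carried out during a single excursion into the tails. It does not require adaptation to stop there.

### 3.2. Adaptation variants

Each component carries a triple $(\mu,\Gamma,\lambda)$ and proposes with covariance $\Sigma=\lambda\Gamma$. After iteration $n$, the selected component receives a tentative update. Other components may receive one as well, as in the global-proposal variant of the algorithm. The steps satisfy $0<\gamma_n\le1\wedge bn^{-\gamma}$ for some $b\ge1$, and $\alpha_*\in[0,1]$ is a target acceptance rate.

**AM updates** (Haario, Saksman and Tamminen, 2001). With $v=X_n-\mu$, set
$$\mu'=\mu+\gamma_nv,\qquad\Gamma'=\Gamma+\gamma_n(vv^\top-\Gamma),\qquad\lambda'=\lambda.$$

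**ASWAM updates** (Andrieu and Thoms, 2008). Update $\mu$ and $\Gamma$ in the same way, and set $\log\lambda'=\log\lambda+\gamma_n(\alpha_{\rm MTM}-\alpha_*)$.

**RAM updates** (Vihola, 2012). Keep $\mu=0$ and $\lambda=1$. With $z$ the standardized proposed step, set
$$\Gamma'=S\big\{I_d+\gamma_n(\alpha_{\rm MTM}-\alpha_*)zz^\top/|z|^2\big\}S^\top.$$

We use the compact coverage scheme of Fontaine and Bédard (2022, Section 4.2.1). The tentative triple is adopted if it lies in a set $\mathcal K_n$, and is otherwise discarded as a whole. The sets $\mathcal K_n$ increase, and $\mathcal K_0$ contains the initial triples. For some $\eta\in(0,1)$ and $b_n=b(n+1)^\eta$, we require
$$\mathcal K_n\subset\{|\mu|\le b_n,\ \ b_n^{-1}I_d\preceq\Gamma\preceq b_nI_d,\ \ b_n^{-1}\le\lambda\le b_n\}.\tag{3.1}$$
These sets may exhaust the whole parameter space. We say that adaptation is *paused in the tails* if no update is made when $|X_n|>R_n$, for a given sequence $R_n\le b_n$.

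**Proposition 3.1.** *Under (3.1), conditions (A1)–(A3) hold with $\varepsilon=3\eta$ for AM and ASWAM updates. They also hold for RAM updates if $\gamma\ge1-\eta$ or if adaptation is paused in the tails.*

## 4. Validity

Write $\pi\propto e^{-U}$, with $U:\mathbb R^d\to[1,\infty)$ continuously differentiable. We make three assumptions.

* **(T1)** $U(x)\ge c_0|x|^\zeta$ for some $c_0,\zeta>0$.
* **(T2)** $|\nabla U|\le c_1U^\beta$ for some $c_1\ge1$ and $\beta\in[0,1)$.
* **(T3)** The set $\{U<t\}$ is connected for all sufficiently large $t$.

Condition (T3) holds whenever $x\cdot\nabla U(x)>0$ outside a ball, since the large sublevel sets are then star-shaped. Every finite mixture of nondegenerate Gaussian densities therefore qualifies, with $\zeta=2$ and $\beta=1/2$. So does $U(x)=(1+|x|^2)^{\zeta/2}$ for every $\zeta>0$. There is no condition on the curvature or orientation of the contours, and no lower bound on $|\nabla U|$.

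### 4.1. Ergodicity

**Theorem 4.1.** *Assume (T1)–(T3). There is a constant $m\ge1$, depending only on $d,K,p',\zeta$ and $\beta$, with the following property. If (A1)–(A3) hold with $m\varepsilon<\gamma/2$, then for every initial state there is $C<\infty$ such that*
$$\|\mathbb P(X_N\in\cdot)-\pi\|_{\rm TV}\le CN^{-\gamma+m\varepsilon},\qquad N\ge1.$$
*Moreover, almost surely, $U(X_n)\le3\log n$ for all large $n$.*

The main step is to show that adaptation cannot drive the chain to infinity. This rests on an inequality that does not use the MTM structure.

Let $D\subset\mathbb R^d$ be a bounded Borel set of volume $|D|>0$, and let $B>0$. Call a measurable function $a:D\times D\to[0,B]$ *admissible* if
$$\pi(x)a(x,y)=\pi(y)a(y,x)\qquad\text{and}\qquad a(x,D):=\int_Da(x,y)\,dy\le1.$$
Its transition is $P_a(x,dy)=a(x,y)\,dy+\{1-a(x,D)\}\delta_x(dy)$.

**Proposition 4.1.** *Let $(X_n,a_n,\ell_n)$ be adapted, with $X_n\in D$, $a_n$ admissible and $\ell_n\ge0$. Suppose that $X_{n+1}$ has law $P_{a_n}(X_n,\cdot)$ given $\mathcal F_n$, and that*
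$$e^{-\ell_n}a_{n-1}\le a_n\le e^{\ell_n}a_{n-1}.$$
*For an integer $t\ge1$, put $W=1+Bt|D|$. Then, for all $v,r\ge0$,*
$$\mathbb P\Big(\exists\,n\le t:\ \sum_{i=1}^n\ell_i\le v,\ \ U(X_n)\ge U(X_0)+r\Big)\le6tW(e^4W)^v\,e^{-r/2}.$$

One unit of adaptation thus raises $U$ by only about $\log W$. No mixing assumption is involved.

The proof applies the resolvent of the current transition to $\pi^{-1/2}$, the drift function of Roberts and Tweedie (1996). Turning a potential of the current transition into a supermartingale is an idea used for walks in changing environments by Amir et al. (2020) and Park and Ray (2024). The additional ingredient here is a pointwise perturbation bound for that resolvent, Lemma A.3. It is related in spirit to the Green function comparisons of Ancona (1997) and to the entropy argument of Peyre (2008).

### 4.2. Limit theorems

**Theorem 4.2.** *Make the assumptions of Theorem 4.1, with the same $m$, and let $f:\mathbb R^d\to\mathbb R$ be measurable.*

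*(a) If $|f|\le C\pi^{-\alpha}$ with $0\le\alpha\le1/4$, then almost surely*
$$\frac1N\sum_{n<N}f(X_n)-\pi(f)=O\big(N^{-(\gamma\wedge1/2)+m\varepsilon+3\alpha}\big).$$
*In particular, the strong law holds for every $f$ of polynomial growth.*

*(b) Let $f$ have polynomial growth. For each $\theta$, the stationary chain $(Y_i)$ with transition $P_\theta$ has a finite asymptotic variance*
$$\sigma_f^2(\theta)=\lim_{n\to\infty}n^{-1}\operatorname{Var}\sum_{i<n}f(Y_i),$$
*which is continuous in $\theta$. Suppose also that $m\varepsilon<\gamma-1/2$, and that $\theta_n$ converges almost surely to a possibly random positive definite tuple $\theta_\infty$. Then*
$$\frac1{\sqrt N}\sum_{n<N}\{f(X_n)-\pi(f)\}\xrightarrow{\ \mathcal D\ }\sigma_f(\theta_\infty)\,Z_0,$$
*where $Z_0$ is standard normal and independent of $\theta_\infty$.*

Combining these theorems with Proposition 3.1 gives the result for the concrete samplers.

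**Corollary 4.1.** *Assume (T1)–(T3), and let $\gamma\in(0,1]$ and $\eta<\gamma/(6m)$ in (3.1). Theorems 4.1 and 4.2 apply, with $\varepsilon=3\eta$, to the aMTM algorithm with AM or ASWAM updates. They apply with RAM updates if $\gamma\ge1-\eta$ or if adaptation is paused in the tails.*

For AM and ASWAM updates with fixed or logarithmically growing bounds, $\eta$ can be taken arbitrarily small. For every $\delta>0$, the total variation error is then $O(N^{-\gamma+\delta})$. For $f$ of polynomial growth, the estimation error is almost surely $O(N^{-(\gamma\wedge1/2)+\delta})$.

If a pause is used and $R_n/(\log n)^{1/\zeta}\to\infty$, Theorem 4.1 shows that it is almost surely triggered only finitely often.

## 5. Discussion

The results extend the ergodicity of the aMTM algorithm to unbounded state and parameter spaces for three of its four correlation structures. They do so without describing the acceptance and rejection regions of the MTM transition.

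Several restrictions remain. Randomized quasi-Monte Carlo candidates are not jointly Gaussian and are not covered. The parameter sets must grow slowly, so the fully unconstrained recursion is not treated. We do not know whether RAM updates with small $\gamma$ need the pause. Convergence of $\theta_n$ is a hypothesis of the central limit theorem, as it is in Laitinen and Vihola (2026). Finally, our targets have full support, so compactly supported targets remain the province of the original theorem.

## Appendix A: Proofs

Fix a horizon $N$ and write $\Lambda=\Lambda_N$. Statements involving $N$ hold for all sufficiently large $N$, and $c,C$ denote positive constants that do not depend on $N$.

The symbol $\Lambda^{O(1)}$ denotes a quantity bounded by a power of $\Lambda$ whose exponent depends only on $d,K,p',\zeta,\beta$. Constants and fixed powers of $\log N$ are eventually smaller than $\Lambda$. We take $m$ larger than the finitely many exponents that occur.

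### A.1. Results on MTM transitions

Set
$$H=\Lambda^{9/(1-\beta)},\qquad G=2c_1H^\beta,\qquad s=\Lambda^{-2}G^{-1}.$$
By (T2), the function $U^{1-\beta}$ is $c_1$-Lipschitz. Since $H^{1-\beta}=\Lambda^9$, this gives three facts.

* **(F1)** $U\le H/4$ on $\{|x|\le\Lambda\}$.
* **(F2)** If $U(x)\le H/2$ and $|y-x|\le\Lambda^2$, then $U(y)<H$.
* **(F3)** $U\le2H$ and $|\nabla U|\le G$ within distance $3\Lambda^3$ of $\{U<H\}$.

Let $D$ be the union of the closed cubes of the grid $s\mathbb Z^d$ that meet $\{U<H\}$. By (T1), the number $n_D$ of these cubes, the volume $|D|$ and $\sup_D|x|$ are all $\Lambda^{O(1)}$. Let $\pi_D$ be $\pi$ conditioned on $D$. Let $\Theta$ be the convex set of tuples whose eigenvalues lie in $[\Lambda^{-1},\Lambda]$.

Call an accepted move *irregular* if $y\notin D$, $|y-x|>\Lambda^2$, $|\xi|>\Lambda$ or $|\xi_*|>\Lambda$. Rejecting all irregular moves defines a transition $\bar P_\theta$ on $D$. Its density $\bar a_\theta$ is (2.2) with the factor $\mathbf 1\{|y-x|\le\Lambda^2,\ |\xi|\vee|\xi_*|\le\Lambda\}$ inserted in the expectation. This factor is symmetric and does not depend on $\theta$. For $\theta\in\Theta$, the density $\bar a_\theta$ is therefore admissible with $B=K\Lambda^{d/2}$.

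**Lemma A.1.** *There is $L\le C\Lambda^7H^\beta$ such that, for all $\theta,\theta'\in\Theta$,*
$$\bar a_{\theta'}\le e^{L\|\theta-\theta'\|}\bar a_\theta,\qquad\sup_{x\in D}\|\bar P_\theta(x,\cdot)-\bar P_{\theta'}(x,\cdot)\|_{\rm TV}\le2L\|\theta-\theta'\|.$$

*Proof.* Move along a segment of $\Theta$ at unit speed, keeping $x,y,k,\xi$ fixed and subject to the above restrictions. Each $S$ and $S^{-1}$ has operator norm at most $\Lambda^{1/2}$.

For the Cholesky factor, $M=S^{-1}\dot S$ is triangular and $M+M^\top=S^{-1}\dot\Sigma S^{-\top}$. Hence $\|M\|_F\le\Lambda$ and $\|\dot S\|_F\le\Lambda^{3/2}$. For the symmetric root, diagonalizing $S\dot S+\dot SS=\dot\Sigma$ gives the same bound on $\dot S$. It follows from (2.1) that
$$|z^{(j)}|\le2\Lambda^{5/2},\qquad|\dot z^{(j)}|\le\Lambda^{9/2},\qquad|y^{(j)}-x|\le2\Lambda^3,\qquad|\dot y^{(j)}|\le3\Lambda^5.$$

By (F3), the derivative of $\log\pi(y^{(j)})$ is at most $3G\Lambda^5$ in absolute value. That of
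$$\log q^{(j)}(y^{(j)}|x)=-\tfrac12|z^{(j)}|^2-\log\det S^{(j)}+\text{const}$$
is at most $C\Lambda^7$. So the logarithm of every weight, and hence of $\omega^{(k)}(x,y,\xi)$, is $CG\Lambda^7$-Lipschitz in $\theta$. The same holds for $\omega^{(k)}(y,x,\xi_*)$.

Multiplicative bounds pass through minima, expectations and sums, which proves the first claim. The second follows from $|\bar a_\theta-\bar a_{\theta'}|\le L\|\theta-\theta'\|(\bar a_\theta+\bar a_{\theta'})$. ∎

**Lemma A.2.** *There is an integer $T=\Lambda^{O(1)}$ such that, for all $x\in D$, $\theta\in\Theta$ and $n\ge0$,*
$$\|\bar P_\theta^n(x,\cdot)-\pi_D\|_{\rm TV}\le2^{-\lfloor n/T\rfloor}.$$

*Proof.* We first bound short moves from below. Let $x,y\in D$ with $|x-y|\le2\sqrt d\,s$. The event $|\xi|\vee|\xi_*|\le s$ has probability at least $cs^{2dK}$. On this event, $|z^{(j)}|\le1$ and $|y^{(j)}-x|\le1/G$, and likewise for the shadow sample.

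The values of $\pi$ at all these points thus have bounded ratios, and the proposal densities lie in $[c\Lambda^{-d/2},\Lambda^{d/2}]$. Therefore
$$\bar a_\theta(x,y)\ge\kappa:=c\Lambda^{-d/2-d|p'|}s^{2dK},\qquad\kappa^{-1}=\Lambda^{O(1)}.$$
In particular, $\bar P_\theta^2(x,dy)\ge\kappa^2s^d\,dy$ when $x$ and $y$ lie in equal or touching cubes.

Next we use a path argument in the manner of Diaconis and Stroock (1991). For $h\in L^2(\pi_D)$, let
$$\mathcal E(h)=\|h\|^2-\|\bar P_\theta h\|^2=\tfrac12\iint\{h(x)-h(y)\}^2\,\pi_D(dx)\bar P_\theta^2(x,dy).$$
Let $e(Q,Q')$ be the Lebesgue mean of $\{h(x)-h(y)\}^2$ over $Q\times Q'$, and put $\pi_Q=\max_Q\pi_D$. By (F3), $\pi_D\ge\pi_Q/2$ on $Q$. For equal or touching cubes we obtain
$$\pi_Q\,e(Q,Q')\le4\kappa^{-2}s^{-3d}\mathcal E(h).$$

Choose $t_0>U(0)$ such that $\{U<t\}$ is connected for all $t\ge t_0$, and let $Q_*$ be a cube containing $0$. Given a cube $Q$ of $D$, pick $x\in Q$ with $U(x)<H$. There is a path from $x$ to $0$ inside the open connected set $\{U<H\wedge(U(x)+t_0)\}$.

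The cubes met by this path supply a chain $Q=Q_0,\dots,Q_j=Q_*$ of equal or touching cubes of $D$, with $1\le j\le n_D$ and $\pi_{Q_i}\ge e^{-t_0}\pi_Q/2$. Taking independent uniform points in these cubes and applying Cauchy–Schwarz gives $e(Q,Q_*)\le j\sum_ie(Q_{i-1},Q_i)$. Consequently,
$$\operatorname{Var}_{\pi_D}(h)\le\sum_Q\pi_Qs^d\,e(Q,Q_*)\le Cn_D^3\kappa^{-2}s^{-2d}\,\mathcal E(h).$$
So $\bar P_\theta$ has norm at most $(1-1/T_0)^{1/2}$ on centred functions, with $T_0=\Lambda^{O(1)}$.

Finally, the chain leaves any $x$ with probability at least $\kappa s^d$ at each step. Its position after the first move has density at most $CBe^{2H}/(\kappa s^d)$ with respect to $\pi_D$. Conditioning on the time of that move gives
$$\|\bar P_\theta^{2n}(x,\cdot)-\pi_D\|_{\rm TV}\le(1-\kappa s^d)^n+\frac{CBe^{2H}}{\kappa s^d}(1-1/T_0)^{n/2}.$$
This is at most $1/4$ for some $T=2n=\Lambda^{O(1)}$. The Dobrushin coefficient of $\bar P_\theta^T$ is then at most $1/2$, and the claim follows. ∎

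### A.2. Results on adaptive MCMC

In this subsection $D,B,t,W$ are as in Proposition 4.1. Put
$$\delta=1/t,\qquad V=\pi^{-1/2},\qquad\langle g,h\rangle=\int_Dgh\,\pi\,dx.$$
For admissible $a$, the resolvent
$$R_a=\{(1+\delta)I-P_a\}^{-1}=\sum_{n\ge0}(1+\delta)^{-n-1}P_a^n$$
acts on bounded functions and preserves positivity. It is self-adjoint for $\langle\cdot,\cdot\rangle$, with norm at most $t$. Define $u_a=R_aV$.

**Lemma A.3.** *We have $V/2\le u_a\le tWV$ and $P_au_a\le(1+\delta)u_a$. If $a'$ is admissible and $e^{-\ell}a\le a'\le e^\ell a$, then*
$$u_{a'}\le(e^4W)^\ell u_a\quad\text{everywhere on }D.$$

*Proof.* The function $u=u_a$ satisfies $P_au=(1+\delta)u-V$, that is,
$$\{\delta+a(x,D)\}u(x)=V(x)+\int a(x,y)u(y)\,dy.\tag{A.1}$$
This gives the second claim, and also $u\ge V/2$. Reversibility gives
$$a(x,y)=\sqrt{a(x,y)a(y,x)}\,\sqrt{\pi(y)/\pi(x)}\le BV(x)V(y)\pi(y).\tag{A.2}$$
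Since $\langle V,u\rangle\le t\langle V,V\rangle=t|D|$, equations (A.1) and (A.2) yield $u\le tWV$.

For the comparison, interpolate by $a^{1-\tau}(a')^\tau$, $\tau\in[0,1]$. This is admissible by Hölder's inequality. Fix $\tau$, write $a,P,R,u$ for the interpolated objects, and use a dot for $d/d\tau$. Then $|\dot a|\le\ell a$. The map $\tau\mapsto P$ is continuously differentiable in the operator norm on bounded functions, and $\dot u=R\dot Pu$.

*Step 1.* We show that, for any function $\varphi$ with $V\le\varphi\le WV$,
$$|\langle\varphi,\dot u\rangle|\le\ell\big(1+\tfrac12\log W\big)\langle\varphi,u\rangle.\tag{A.3}$$

Let $h=R\varphi$. Positivity gives $u\le h\le Wu$, so $\psi=\log(h/u)$ takes values in $[0,\log W]$. Write $c(x,y)=\pi(x)a(x,y)$ and $\Delta u=u(y)-u(x)$. By self-adjointness and the symmetry of $\dot c$,
$$|\langle\varphi,\dot u\rangle|=|\langle h,\dot Pu\rangle|\le\frac\ell2\iint c\,|\Delta u\,\Delta h|.$$

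Put $F=u(x)h(y)$ and $F'=u(y)h(x)$. The arithmetic–geometric mean inequality gives
$$\Delta u\,\Delta h=u(x)h(x)+u(y)h(y)-F-F'\ge-(\sqrt F-\sqrt{F'})^2.$$
We also have $4(\sqrt F-\sqrt{F'})^2\le(F-F')\log(F/F')$ and $\log(F/F')=\Delta\psi$. Therefore
$$|\Delta u\,\Delta h|\le\Delta u\,\Delta h+\tfrac12(F-F')\Delta\psi.$$

We integrate the two terms separately. The first gives
$$\tfrac12\iint c\,\Delta u\,\Delta h=\langle h,(I-P)u\rangle=\langle h,V\rangle-\delta\langle h,u\rangle\le\langle\varphi,u\rangle.$$
For the second, the antisymmetry of $F-F'$ gives
$$\tfrac12\iint c\,(F-F')\Delta\psi=\iint c\,(F'-F)\psi(x)=\langle\psi,hPu-uPh\rangle=\langle\psi,u\varphi-hV\rangle\le\langle\varphi,u\rangle\log W.$$
This proves (A.3).

*Step 2.* We pass to a pointwise bound. Fix $x$ and set $k(y)=a(x,y)/\{V(x)\pi(y)\}$. By (A.2), $0\le k\le BV$.

Apply (A.3) to $\varphi=V+t|D|k$ and to $\varphi=V$, and subtract. Using $\langle V,u\rangle\le t|D|$, we find
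$$|\langle k,\dot u\rangle|\le\ell\big(1+\tfrac12\log W\big)\big(2+\langle k,u\rangle\big).$$
Multiplying by $V(x)$ and using (A.1) gives
$$\Big|\int a(x,y)\dot u(y)\,dy\Big|\le\ell(2+\log W)\{\delta+a(x,D)\}u(x).$$

Now differentiate (A.1):
$$\{\delta+a(x,D)\}\dot u(x)=-\dot a(x,D)u(x)+\int\dot a(x,y)u(y)\,dy+\int a(x,y)\dot u(y)\,dy.$$
Each of the first two terms on the right has absolute value at most $\ell\{\delta+a(x,D)\}u(x)$. Hence $|\dot u(x)|\le\ell(4+\log W)u(x)$. Integrating over $\tau$ completes the proof. ∎

*Proof of Proposition 4.1.* By Lemma A.3,
$$M_n=(1+\delta)^{-n}(e^4W)^{-(\ell_1+\dots+\ell_n)}\,\frac{u_{a_n}(X_n)}{V(X_0)}$$
is a nonnegative supermartingale with $M_0\le tW$. On the event in the proposition, some $n\le t$ satisfies $M_n\ge(2e)^{-1}(e^4W)^{-v}e^{r/2}$. The maximal inequality for nonnegative supermartingales gives the result, since $2e<6$. ∎

### A.3. Results on the aMTM algorithm

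#### A.3.1. The update rules

*Proof of Proposition 3.1.* The eigenvalues of $\lambda\Gamma$ lie in $[b_n^{-2},b_n^2]$, which gives (A1) for $A$ large enough.

Consider an AM or ASWAM update adopted at a time $i\le n$. We have $\|\Gamma\|_F\le\operatorname{tr}\Gamma\le db_n$. The mean value theorem gives $|\lambda'-\lambda|\le b_n\gamma_i$. Therefore
$$\|\lambda'\Gamma'-\lambda\Gamma\|_F\le b_n\gamma_i\big(|v|^2+2db_n\big).$$
Taking $i=n$ and using $|v|^2\le2|X_n|^2+2b_n^2$ proves (A2) with $\Lambda_n=4Kdb\,b_n^3$.

If $|X_i|>\Lambda_n$, then $|v|^2\ge2db_n$, and so
$$\operatorname{tr}\Gamma'-\operatorname{tr}\Gamma=\gamma_i(|v|^2-\operatorname{tr}\Gamma)\ge\gamma_i|v|^2/2.$$
The change in $\lambda\Gamma$ is then at most $4b_n(\operatorname{tr}\Gamma'-\operatorname{tr}\Gamma)$. These trace increments telescope over an excursion, and each of the $K$ traces stays in $[0,db_n]$. The total change is at most $4Kdb_n^2\le\Lambda_n$, which is (A3).

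For RAM updates, $\rho_n\le Kb_n\gamma_n$, which gives (A2). If $\gamma\ge1-\eta$, then $\sum_{i\le n}\rho_i\le Kb\,b_nn^\eta/\eta$, and (A3) holds for $A$ large enough. If adaptation is paused in the tails and $\Lambda_n\ge b_n$, the sum in (A3) is zero. ∎

#### A.3.2. Confinement and ergodicity

Let $\tau$ be the first iteration at which the aMTM algorithm accepts an irregular move, and set $\bar\theta_n=\theta_{n\wedge N\wedge(\tau-1)}$. Start from $\bar X_0=X_0$. Generate $\bar X_n$ from $(\bar X_{n-1},\bar\theta_{n-1})$ with the same fresh variables as $X_n$, rejecting irregular moves.

The process $(\bar X_n,\bar\theta_n)$ is adapted and has transitions $\bar P_{\bar\theta_n}$. For $n\le N$, it agrees with $(X_n,\theta_n)$ as long as $n<\tau$. Its increments $\bar\rho_n=\|\bar\theta_n-\bar\theta_{n-1}\|$ vanish from time $\tau$ on. It therefore satisfies (A3) with $\Lambda$ in place of $\Lambda_n$, and (A2) gives
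$$\bar\rho_n\le\Lambda^{O(1)}n^{-\gamma}.\tag{A.4}$$
By Lemma A.1, Proposition 4.1 applies to this process from any deterministic starting time, with $\ell_n=L\bar\rho_n$.

**Lemma A.4.** $\mathbb P(\tau\le N)\le e^{-\Lambda}$.

*Proof.* Suppose that $U(\bar X_n)>H/2$ for some $n\le N$. By (F1), $|\bar X_n|>\Lambda$. Let $l$ be the last time before $n$ with $|\bar X_l|\le\Lambda$; it exists because $|X_0|\le\Lambda$. Then (F1) and (A3) give
$$U(\bar X_n)\ge U(\bar X_l)+H/4,\qquad\bar\rho_{l+1}+\dots+\bar\rho_n\le\Lambda.$$

Apply Proposition 4.1 from each deterministic $l<N$, with $t=N$, $v=L\Lambda$ and $r=H/4$. Here $\log W\le C\log N$ and $v\le C\Lambda^8H^\beta=CH/\Lambda$. A union bound over $l$ gives
$$\mathbb P\Big(\max_{n\le N}U(\bar X_n)>H/2\Big)\le\exp\Big(C\log N+\frac{CH\log N}{\Lambda}-\frac H8\Big)\le e^{-H/10}.$$

Outside this event, (F2) shows that $\tau\le N$ forces one of the Gaussian vectors $Z^{(k)},\xi,\xi_*$ of the first $N$ iterations to have norm above $\Lambda$. That has probability at most $CNe^{-c\Lambda^2}$. ∎

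*Proof of Theorem 4.1.* Let $N/2\le n<n+t\le N$ and $0\le h\le1$. Telescoping gives
$$\mathbb E[h(\bar X_{n+t})\mid\mathcal F_n]-\bar P_{\bar\theta_n}^th(\bar X_n)=\sum_{i=n}^{n+t-1}\mathbb E\big[(\bar P_{\bar\theta_i}-\bar P_{\bar\theta_n})\bar P_{\bar\theta_n}^{\,n+t-1-i}h(\bar X_i)\mid\mathcal F_n\big].$$
Lemmas A.1 and A.2, with (A.4), then yield
$$\|\mathbb P(\bar X_{n+t}\in\cdot\mid\mathcal F_n)-\pi_D\|_{\rm TV}\le2^{-\lfloor t/T\rfloor}+t^2\Lambda^{O(1)}N^{-\gamma}.\tag{A.5}$$

Take $t=t_N:=2T\lceil2\log_2N\rceil$ and $n=N-t_N$. This is allowed because $t_N=\Lambda^{O(1)}\le N/2$. By (T1), $\pi(D^c)\le Ce^{-H/2}$. Together with Lemma A.4, this bounds the total variation error by $\Lambda^{O(1)}N^{-\gamma}\le CN^{-\gamma+m\varepsilon}$.

For the almost sure bound, fix $r_0$ with $\pi(U\le r_0)\ge7/8$. By (A.5), each block of $2T$ steps in $[N-t_N,N]$ ends in $\{U\le r_0\}$ with conditional probability at least $1/2$. Except with probability $N^{-2}$, some $l$ in this window therefore has $U(\bar X_l)\le r_0$.

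Over the same window, (A.4) gives $\sum\ell_i\le\Lambda^{O(1)}N^{-\gamma}\le1$. Apply Proposition 4.1 from each $l$ in the window, with $t=t_N$, $v=1$ and $r=3\log N-r_0$. This time $W=\Lambda^{O(1)}$. With Lemma A.4 we obtain
$$\mathbb P\{U(X_N)>3\log N\}\le\Lambda^{O(1)}N^{-3/2}.$$
The right side is summable because $m\varepsilon<1/2$, and the Borel–Cantelli lemma concludes the proof. ∎

#### A.3.3. Limit theorems

**Lemma A.5.** *Let $(h_\theta)_{\theta\in\Theta}$ be measurable functions on $D$ with $|h_\theta|\le M$ and $|h_\theta-h_{\theta'}|\le M\|\theta-\theta'\|$. Put*
$$g_\theta=\sum_{n\ge0}\{\bar P_\theta^nh_\theta-\pi_D(h_\theta)\}.$$
*Then $g_\theta$ satisfies the same two bounds with $\Lambda^{O(1)}M$ in place of $M$. With the martingale differences $\Delta_n=g_{\bar\theta_n}(\bar X_{n+1})-\bar P_{\bar\theta_n}g_{\bar\theta_n}(\bar X_n)$, we have*
$$\Big|\sum_{n<N}\{h_{\bar\theta_n}(\bar X_n)-\pi_D(h_{\bar\theta_n})\}-\sum_{n<N}\Delta_n\Big|\le\Lambda^{O(1)}MN^{1-\gamma}.$$
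*Moreover, $|\sum_{n<N}\Delta_n|\le\Lambda^{O(1)}M\sqrt N$ with probability at least $1-2e^{-\Lambda}$.*

*Proof.* By Lemma A.2, the inverse of $I-\bar P_\theta$ on bounded $\pi_D$-centred functions has norm at most $4T$. This bounds $g_\theta$. It also bounds $g_\theta-g_{\theta'}$, through Lemma A.1 and the identity
$$(I-\bar P_\theta)(g_\theta-g_{\theta'})=h_\theta-h_{\theta'}-\pi_D(h_\theta-h_{\theta'})+(\bar P_\theta-\bar P_{\theta'})g_{\theta'}.$$

By the Poisson equation, the difference of the two sums in the statement equals
$$g_{\bar\theta_0}(\bar X_0)-g_{\bar\theta_N}(\bar X_N)+\sum_{n=1}^N(g_{\bar\theta_n}-g_{\bar\theta_{n-1}})(\bar X_n).$$
Inequality (A.4) gives the stated bound on this quantity. The last claim is the Azuma–Hoeffding inequality. ∎

*Proof of Theorem 4.2(a).* Put $f_N=f\,\mathbf 1\{U\le3\log N\}$, so that $|f_N|\le CN^{3\alpha}$. On $\{U>3\log N\}$ we have $e^{-(1-\alpha)U}\le N^{-3/2}e^{-U/4}$. It follows that $|\pi_D(f_N)-\pi(f)|\le CN^{-3/2}$.

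By Theorem 4.1, Lemma A.4 and the Borel–Cantelli lemma, almost surely, for all large $N$,
$$f(X_n)=f_N(\bar X_n)\quad\text{for every }n<N.$$
Lemma A.5 with $h_\theta=f_N$, and another application of Borel–Cantelli, give the stated rate. By (T1), a function of polynomial growth satisfies the hypothesis for every $\alpha>0$, so the strong law follows. ∎

*Proof of Theorem 4.2(b).* Now put $f_N=f\,\mathbf 1\{U\le(\log N)^2\}$. Then $|f_N|\le\Lambda$, and $\pi_D(f_N)-\pi(f)$ decays faster than any power of $N$. Define $g_\theta$ and $\Delta_n$ from $h_\theta=f_N$, and set
$$v_\theta=\bar P_\theta g_\theta^2-(\bar P_\theta g_\theta)^2,\qquad\sigma_N^2(\theta)=\pi_D(v_\theta).$$
By Lemmas A.1 and A.5, $v_\theta$ is bounded, and Lipschitz in $\theta$, with constant $\Lambda^{O(1)}$. In particular, $\sigma_N^2$ is continuous.

*Identification of the variance.* The Poisson equation shows that $\sigma_N^2(\theta)$ is the sum, over all integer lags, of the autocovariances of $f_N$ along a stationary $\bar P_\theta$-chain $(\bar Y_i)$. By Lemma A.2,
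$$\Big|n^{-1}\operatorname{Var}\sum_{i<n}f_N(\bar Y_i)-\sigma_N^2(\theta)\Big|\le\Lambda^{O(1)}/n.$$

Couple $(\bar Y_i)$ with a stationary $P_\theta$-chain $(Y_i)$. Use the same fresh variables for both, and take $\bar Y_0=Y_0$ whenever $Y_0\in D$. Then $f(Y_i)=f_N(\bar Y_i)$ for all $i<N$, unless some $U(Y_i)$ exceeds $(\log N)^2$ or one of the Gaussian vectors has norm above $\Lambda$. This exceptional event has probability smaller than any power of $N^{-1}$, uniformly in $\theta\in\Theta$.

Both partial sums have fourth moments $O(N^4)$. By Cauchy–Schwarz, their variances differ by $O(N^{-1})$. Writing $s_n^2(\theta)=n^{-1}\operatorname{Var}\sum_{i<n}f(Y_i)$, we obtain
$$\sup_{\theta\in\Theta}\ \max_{N/2\le n\le N}|s_n^2(\theta)-\sigma_N^2(\theta)|\le N^{-1/2}.$$

Every compact set of positive definite tuples lies in $\Theta$ for large $N$. Summing the last bound over dyadic values of $N$ shows that $s_n^2$ and $\sigma_N^2$ converge, uniformly on such sets, to a common limit $\sigma_f^2$. This limit is continuous because each $\sigma_N^2$ is.

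*The central limit theorem.* Since $m\varepsilon<\gamma-1/2$, Lemma A.5 and the argument of part (a) give
$$N^{-1/2}\sum_{n<N}\{f(X_n)-\pi(f)\}-N^{-1/2}\sum_{n<N}\Delta_n\to0\quad\text{in probability}.$$
We have $\mathbb E[\Delta_n^2\mid\mathcal F_n]=v_{\bar\theta_n}(\bar X_n)$. Lemma A.5 applied to the family $v_\theta$ yields
$$\frac1N\sum_{n<N}\mathbb E[\Delta_n^2\mid\mathcal F_n]-\frac1N\sum_{n<N}\sigma_N^2(\bar\theta_n)\to0\quad\text{in probability}.$$
Almost surely, $\bar\theta_n=\theta_n$ for all $n\le N$ once $N$ is large, and the sequence $(\theta_n)$ stays in a compact set of positive definite tuples. The second average therefore tends to $\sigma_f^2(\theta_\infty)$.

We conclude with the martingale central limit theorem of Hall and Heyde (1980, Corollary 3.1). It concerns a square-integrable martingale difference array with nested filtrations that satisfies the conditional Lindeberg condition. If its summed conditional variances converge in probability to a finite random variable $\sigma^2$, then its row sums converge in distribution to $\sigma Z_0$, with $Z_0$ an independent standard normal.

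Here all rows share the filtration $(\mathcal F_n)$. The Lindeberg condition holds because $\max_n|\Delta_n|/\sqrt N\le\Lambda^{O(1)}/\sqrt N\to0$. The result follows with $\sigma=\sigma_f(\theta_\infty)$. ∎
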